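\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\coarse}{\textnormal{\textsc{Coarse Elicitation Over}}}
\newcommand{\fine}{\textnormal{\textsc{Fine Elicitation Over}}}

\title{Terminating Preference Elicitation for the Cup Rule:\\
A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The winner of an election is often settled before the agents have
revealed all their preferences. Walsh proved that, for the cup rule
with weighted votes, recognizing this moment is polynomial if votes
are collected whole, but coNP-complete from 4 candidates upwards if
they are collected one comparison at a time. We give a simpler,
self-contained proof in the same model (binary weights with an odd
sum). Our reduction is Condorcet's paradox with one candidate added.
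It has two fixed votes in place of four. Two is the minimum, unless
$\mathrm{P}=\mathrm{NP}$, if the other agents all share one incomplete
vote. Finally, we show that the hardness holds for every fixed agenda
of depth at least 3, whilst shallower agendas, including the balanced
cup on 4 candidates, are polynomial.
\end{abstract}

\section{Introduction}

Agents who take a joint decision by voting must first be asked what
they prefer. As questions are costly, we would like to stop once
further answers cannot change the winner. How hard is it to tell that
we have reached this point? Walsh \cite[Theorem 1]{walsh} showed that
the answer depends on what we ask. For the cup rule with weighted
votes, the test is polynomial if each agent has given either a full
ranking or nothing. If agents answer individual comparisons, it is
coNP-complete as soon as there are 4 candidates.

We first give a simpler proof of this theorem. From Walsh we keep the
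reduction from number partitioning, the agenda, and the observation
that transitivity can make an agent choose between two matches. What
we change is the election. We use three groups of agents, any two of
which form a majority, and let them rank three of the candidates as in
Condorcet's paradox. Every match but two is then decided by seeing
that two groups agree. The two open matches are the two halves of the
partition. We also prove the polynomial part of the theorem directly,
by a recursion due to Conitzer and Sandholm \cite{cs-manip}. The only
result that we take on trust is the NP-completeness of number
partitioning.

We then ask if the election could be smaller still. We show that the
problem becomes polynomial if the cup has at most two rounds, or if
all agents but one have declared the same preferences. The first
result answers the question about balanced cups on 4 candidates that
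was left open in \cite[footnote 1]{walsh}.

\section{Background}

There are $n$ agents and $m$ candidates. Each agent has a positive
integer \emph{weight}, written in binary, and a \emph{vote}, which is
a total order on the candidates. Candidate $X$ \emph{beats} candidate
$Y$ if the votes with $X>Y$ carry more than half of the total weight.
As in \cite{walsh}, the total weight is odd throughout, so no match is
tied.

An \emph{agenda} is a rooted tree in which every internal node has two
children and every candidate labels exactly one leaf. Under the
\emph{cup rule}, a leaf is won by its label. Any larger subtree is won
by whichever of the winners of its two halves beats the other. The
winner of the whole tree is elected. The \emph{depth} of an agenda is
the largest number of edges on a path from the root to a leaf. The
agenda is part of the input unless we say that it is fixed.

In \emph{number partitioning}, we are given positive integers
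$k_1,\ldots,k_t$ in binary, with sum $2k$ for an integer $k\geq 1$,
and asked if some of them sum to $k$. This problem is NP-complete
\cite{karp}.

\section{Elicitation}

An \emph{incomplete profile} lists, for each agent, a weight and a
partial order containing the preferences declared so far. A
\emph{completion} extends each of these partial orders to a vote. The
two problems of \cite{walsh} are as follows.

\begin{definition}[\textbf{COARSE ELICITATION OVER}] ~

\textbf{Input:} an incomplete profile in which every order is total or
empty.

\textbf{Output:} true iff all completions elect the same candidate.
\end{definition}

\begin{definition}[\textbf{FINE ELICITATION OVER}] ~

\textbf{Input:} any incomplete profile.

\textbf{Output:} true iff all completions elect the same candidate.
\end{definition}

We can now state and prove the main theorem. Note that agendas of
depth at least 3 exist for every $m\geq 4$.

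\begin{theorem}[Walsh]\label{main}
Consider the cup rule with weighted votes of odd total weight. For
every $m\geq 4$, \fine\ is coNP-complete. Indeed, this holds for each
fixed agenda of depth at least 3. By contrast, \coarse\ is polynomial
even if $m$ is unbounded.
\end{theorem}

\begin{proof}
\emph{Fine elicitation.} Two completions with different winners
certify a negative answer, so the problem is in coNP, whether or not
$m$ is bounded. For hardness, take first the agenda $(((A,B),C),D)$.
Given an instance of number partitioning, form this profile:
\begin{center}
\begin{tabular}{cll}
row & agents & declared preferences \\ \hline
1 & one, of weight $k+1$ & $C>D>B>A$ \\
2 & one, of weight $k$ & $D>A>B>C$ \\
3 & one of weight $k_i$ for each $i$ & $A>C>D$, with $B$ unplaced
\end{tabular}
\end{center}
A majority needs weight $2k+1$, which any two rows have. Hence $A$
beats $C$, $C$ beats $D$, and $D$ beats both $A$ and $B$. It follows
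that $C$ is elected if
\[
B \text{ beats } A \qquad\text{and}\qquad C \text{ beats } B,
\]
and that $D$ is elected otherwise. Row 1 supports both of these
results and row 2 opposes both, so each holds iff it gets weight at
least $k$ from row 3. An agent in row 3 can support either result, by
placing $B$ first or last, but not both, since $C>B>A$ contradicts
$A>C$. Thus $C$ can be elected iff row 3 contains two disjoint groups
of weight at least $k$ each, that is, iff the numbers can be
partitioned. And $D$ can always be elected, by placing $B$ last
throughout row 3. So elicitation is over iff there is no partition.

For any other agenda of depth at least 3, walk three edges down from
the root. Choose $D$, $C$ and $B$, in this order, from the three
subtrees that branch off, and $A$ from the subtree reached. Let every
agent rank all other candidates below these four. Then $A$, $B$, $C$
and $D$ win their subtrees, and what remains is the cup above.

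\medskip
\emph{Coarse elicitation.} Say that $X$ \emph{can beat} $Y$ if $X$
beats $Y$ when all the missing votes have $X>Y$. Let $P(T)$ be the set
of candidates who win the subtree $T$ in some completion. For a leaf,
this contains just its label. If $T$ has halves $L$ and $R$, and $X$
lies in $L$, say, then
\[
X\in P(T) \iff X\in P(L) \text{ and } X \text{ can beat some }
Y\in P(R).
\]
From left to right, take $Y$ to be the opponent of $X$ in the last
match of $T$. From right to left, take one completion in which $X$
wins $L$ and another in which $Y$ wins $R$. Let each missing vote list
the candidates of $L$ as in the first, then those of $R$ as in the
second, then any others. Now $X$ wins $L$, $Y$ wins $R$, and $X$ beats
$Y$. We can therefore compute the sets $P(T)$ from the leaves up. Each
pair of candidates is examined at no more than one node, so
$O(nm^2)$ arithmetic operations suffice. Elicitation is over iff the
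set at the root has one element.
\end{proof}

Let us compare this reduction with that of \cite{walsh}. There, the
numbers are doubled, and fixed votes of weights $1$, $2k-1$ and $2k-1$
are tuned so that $A$ is sure to beat $C$, if only by one vote. These
three votes fall short of a majority, so they cannot ensure that $D$
beats $A$ and $B$. The number $k_1$ is therefore turned into a fourth
fixed vote, which must be counted on one particular side of the
partition. The match between $C$ and $D$ is left open and is arranged
in a further step.

None of these steps is needed here. Our two fixed votes are a majority
by themselves, which protects $D$. Yet they rank $A$, $B$ and $C$ in
opposite orders, which leaves the two open matches to row 3. All the
numbers are treated alike, and a single chain of equivalences covers
both directions of the reduction.

\section{Smaller elections}

The reduction uses three rounds, and two agents besides those that
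represent the numbers. We show that we cannot save on either count,
unless $\mathrm{P}=\mathrm{NP}$ or we give up treating the numbers
alike. Theorem~\ref{main} does not depend on this section.

\begin{theorem}\label{shallow}
For weighted votes of odd total weight and cups of depth at most 2,
\fine\ is polynomial.
\end{theorem}

\begin{proof}
By adding candidates whom everyone ranks at the bottom, we may assume
that the agenda is $((A,B),(C,D))$. Evaluate any one completion, and
suppose by symmetry that it elects $A$. A completion fails to elect
$A$ iff $B$ beats $A$, or $C$ beats both $A$ and $D$, or $D$ beats
both $A$ and $C$. Each of these three events asks only that one
candidate $X$ beat certain others. To test it, let every agent list
the candidates that they have declared above $X$, then $X$, then the
rest, respecting their declared order within each block. By
transitivity, this is a completion. In it, an agent ranks $X$ above a
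given rival whenever they do so in any completion. The event is thus
possible iff it occurs in this completion. Elicitation is over iff
none of the three events is possible.
\end{proof}

Theorems~\ref{main} and~\ref{shallow} together classify all fixed
agendas. In particular, the balanced cup on 4 candidates is
polynomial, whilst every cup on 5 or more candidates is coNP-complete.
We turn next to the number of extra agents.

\begin{theorem}\label{few}
For weighted votes of odd total weight and any cup, \fine\ is
polynomial on profiles in which all agents but at most one have
declared the same partial order.
\end{theorem}

\begin{proof}
The agents form at most two groups, each sharing a partial order. One
group has a majority of the weight. Any maximal candidate in its order
can be ranked first by the whole group, and is then elected. If there
is only one maximal candidate, the group ranks this candidate first in
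every completion. So elicitation is over iff this order has a unique
maximal candidate.
\end{proof}

\section{Related work}

Conitzer and Sandholm studied when the elicitation of votes can stop,
and proved this intractable for STV \cite{cs-elicit}. They also gave a
polynomial algorithm for manipulating the cup rule with a weighted
coalition \cite{cs-manip,csl}. Walsh obtains the coarse part of
Theorem~\ref{main} by citing that result. Our proof of this part is
their recursion written out for elicitation, and we claim no novelty
for it.

The closest work to our reduction is that of Walsh \cite{walsh}, and
of Pini, Rossi, Venable and Walsh \cite[Theorem 5]{prvw08}, who build
a Condorcet cycle on 3 candidates to show that finding possible
winners is NP-hard. Both use the conflict between two matches on which
our proof relies, both use fixed votes of weights $1$, $2k-1$ and
$2k-1$, and both add candidates at the bottom of every vote.
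Cancelling comparisons by means of opposite rankings is a standard
device, found already in McGarvey \cite{mcgarvey}.

Elicitation is over exactly when there is a necessary winner in the
sense of Konczak and Lang \cite{kl}. The idea of raising one candidate
as far as possible, used in Theorem~\ref{shallow}, comes from their
work. Xia and Conitzer treat possible and necessary winners with
unweighted votes and an unbounded number of candidates \cite{xc}.
Bredereck, Chen, Niedermeier and Walsh consider the amendment
procedure, a cup in which candidates enter one at a time \cite{bcnw}.
They decide weighted necessary winners in linear time for up to 3
candidates. For hardness with 4 candidates they refer to earlier work
on voting trees; see \cite{prvw11,lang12}. We have not examined the
proofs in these two journal papers, so our step-by-step comparison is
with \cite{walsh} and \cite{prvw08}.

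\section{Conclusions}

We have given a short proof of Walsh's separation between coarse and
fine elicitation for the weighted cup rule. The hardness is already
present in Condorcet's paradox, once one of the three groups has yet
to place a fourth candidate. We have also located the boundary for
fixed agendas. With weighted votes of odd total weight, deciding if
fine elicitation can stop is polynomial up to depth 2 and
coNP-complete from depth 3 onwards.

\end{document}
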